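# The cost of comparing treatments given a subset of covariates under positivity violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal parameters are $V$-comparable if they order two treatments correctly whenever one has the larger mean outcome at every value of the covariates $V$. McClean et al. (2024) introduced this criterion and obtained root-$n$ estimators under positivity violations when $V$ is the full covariate vector $X$. We study the case where $V$ is a proper subset of $X$. The smooth trimmed parameters proposed for this case are not identified in general. Moreover, no identified and $V$-comparable stochastic interventions built from the law of covariates and treatment can be estimated uniformly consistently. We therefore ask by what margin one treatment must dominate another for some procedure to order them correctly. Suppose the number of treatments is fixed, outcomes are bounded, and $V$ has a density bounded above and below on $[0,1]^p$. Suppose also that the probability of a positivity violation given $V$ has Sobolev smoothness $\beta$ and vanishes on a fixed fraction of the population. With known propensity score and outcome regression, the minimax margin has order $n^{-1/2}+(n\log n)^{-\beta/(\beta+p)}$, so root-$n$ comparisons are possible exactly when $\beta\ge p$. Errors $\delta_\pi$ and $\delta_\mu$ in these two functions add at most $\delta_\pi\delta_\mu+\delta_\pi^2$, and both terms are necessary if the fraction is below one half. By contrast, when $V=X$ and $\delta_\pi$ is below a constant, we construct a doubly robust comparison with margin $n^{-1/2}+\delta_\pi\delta_\mu$.

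## 1 Introduction

Treatments, policies and healthcare providers are often compared in populations where some subjects cannot receive some of the options. A drug may be contraindicated, or a dialysis facility may not accept a type of patient. Treatment-specific means are then unidentified, and analysts turn to trimmed or reweighted parameters (Crump et al., 2009; Li and Li, 2019). These are useful only if their order says something about which treatment is better.

Building on Roessler et al. (2021), McClean et al. (2024) made this requirement precise. Given a subset $V$ of the covariates $X$, parameters are $V$-comparable if they respect every ordering of the means $\mathbb E(Y^a\mid V)$ that holds almost surely. A smaller $V$ gives a stronger guarantee but needs more positivity: there must be values of $V$ at which *every* subject can receive every treatment. McClean et al. proposed smooth trimmed treatment-specific means for all $V$, with one-step estimators that have second-order bias. For $V=X$, these estimators are asymptotically normal when the nuisance functions converge faster than $n^{-1/4}$.

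The two extreme choices of $V$ are statistically simple when the propensity score is known. For $V=X$ one discards the subjects who violate positivity. For $V=\emptyset$ there must be no such subjects. Either way, with propensity scores bounded below on the remaining subjects, inverse weighting gives root-$n$ comparisons without any smoothness. The choices in between are the ones that trade positivity against the strength of the guarantee. We show that they are harder than either extreme, because the analyst must find the values of $V$ at which a conditional probability is *zero*.

First, we show that smooth trimming does not extend to this case. The proposed parameters are not identified, and no other intervention of the same kind is identified, comparable and uniformly consistently estimable.

Second, we find the best possible guarantee over all procedures, whether or not they estimate a parameter. We measure it by the smallest margin of dominance that a procedure reliably respects. Suppose the number of treatments is fixed, outcomes are bounded, and $V$ is $p$-dimensional with a density bounded above and below. Suppose the violation probability given $V$ is $\beta$-smooth and vanishes on a fraction $\rho\in(0,1)$ of the population. With known nuisance functions, the minimax margin has order
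$$r_n=n^{-1/2}+(n\log n)^{-\beta/(\beta+p)}.$$
When $p/2<\beta<p$, every regression in our hard instances can be estimated faster than $n^{-1/4}$, and yet root-$n$ comparisons are impossible.

Third, we examine the squared propensity score error that appears in the bias bound of McClean et al. For ordering treatments given $X$, we remove it, provided the error is below a constant. For ordering treatments given a proper subset, we prove that it cannot be removed when $\rho<1/2$.

The closest technical work is Han et al. (2020), who obtained the rate $r_n$ for estimating the entropy of a density with smoothness at most two. Like them, we use moment matching and unbiased estimates of polynomials, following Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019). Zeng et al. (2024) brought these tools to average treatment effects with discrete covariates and an unknown propensity score. Our problem is a test between two dominance constraints, and its difficulty remains when the propensity score is known. We treat nuisance estimates as black boxes, as do Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). Another response to positivity violations is to bound the effect (Manski, 1990; Susmann et al., 2025), and Armstrong (2014) studied inference from conditional bounds of this kind. We know of no earlier minimax result for comparability given a proper subset of the covariates.

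### 1.1 Structure of the paper

Section 2 states the model and a finite-sample version of comparability. Section 3 gives the negative results for smooth trimming. Section 4 derives the minimax margin, and Section 5 studies nuisance estimation error. Section 6 discusses what remains open. All proofs are in the appendix.

## 2 Setup and background

### 2.1 Data and nuisance functions

We observe $n$ independent copies of $(X,A,Y)$, with treatment $A\in\{1,\dots,d\}$, $d\ge2$. The covariates are $X=(V,W)$, with $V\in[0,1]^p$, $p\ge 1$, and $W\in\mathbb R$. Our upper bounds allow $W$ to take values in any space. We write $Y^a$ for the potential outcomes, and set
$$\pi_a(X)=\mathbb P(A=a\mid X),\qquad \mu_a(X)=\mathbb E(Y^a\mid X).$$

### 2.2 Mathematical notation

We write $\mathbb P_n$ for the sample average and $\|\cdot\|$ for the $L_2(\mathbb P)$ norm. The total variation norm of a signed measure is $\|\cdot\|_1$. The Sobolev norm $\|f\|_{H^\beta}$ is the infimum of $\{\int(1+|\omega|^2)^\beta|\mathcal F\tilde f(\omega)|^2d\omega\}^{1/2}$ over extensions $\tilde f$ of $f$ from $[0,1]^p$ to $\mathbb R^p$, where $\mathcal F$ is the Fourier transform.

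Constants, including those hidden by $\lesssim$ and $\asymp$, depend only on $d$, $p$ and the quantities $\epsilon,\rho,\kappa,\beta,L$ introduced below. Rate statements hold for all $n$ larger than such a constant.

### 2.3 Assumptions

**Assumption 1** (Consistency, exchangeability and boundedness). $Y=Y^A$, and for all $a$, $Y^a\perp A\mid X$ and $Y^a\in[0,1]$.

Fix $\epsilon\in(0,1/(2d)]$ and define the *violation probability*
$$g(v)=\mathbb P\{\min_a\pi_a(X)<\epsilon\mid V=v\}.$$

**Assumption 2** (Positivity on some strata). $\mathbb P\{g(V)=0\}\ge\rho$, where $\rho\in(0,1)$.

This is a quantitative form of the condition that McClean et al. (2024, Theorem 1) show to be necessary.

**Assumption 3** (Smoothness). $V$ has a density with values in $[1/\kappa,\kappa]$, where $\kappa\ge1$. Also $\|g\|_{H^\beta}\le L$, where $\beta,L>0$.

We place no smoothness assumption on the outcomes.

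**Assumption 4** (Nuisance estimates). The analyst is given fixed functions $\hat\pi$, valued in the simplex, and $\hat\mu_a$, valued in $[0,1]$, such that
$$\sum_a\|\hat\pi_a-\pi_a\|^2\le\delta_\pi^2,\qquad \mathbb E\{\hat\mu_A(X)-\mu_A(X)\}^2\le\delta_\mu^2,\qquad \delta_\pi,\delta_\mu\in[0,1].$$

These functions could come from an independent sample. The second bound constrains $\hat\mu_a$ only where treatment $a$ is given, which is all that a regression can deliver under positivity violations. We say the nuisance functions are *known* if $\delta_\pi=\delta_\mu=0$.

### 2.4 Comparability and its margin

Let $U$ be $V$ or $X$.

**Criterion 1** ($U$-comparability; McClean et al., 2024). Throughout the model, if $\mathbb E(Y^a-Y^b\mid U)$ is almost surely positive, almost surely zero, or almost surely negative, then so is $\psi_a-\psi_b$.

A *procedure* maps the data and $(\hat\pi,\hat\mu)$ to scores $\hat\psi_1,\dots,\hat\psi_d$. It cannot respect arbitrarily small differences, so we introduce a margin.

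**Criterion 2** ($U$-comparability at margin $\Delta$). For every $(\mathbb P,\hat\pi,\hat\mu)$ satisfying Assumptions 1–4, with probability at least $3/4$,
$$\hat\psi_a>\hat\psi_b\quad\text{for all }(a,b)\text{ such that }\mathbb E(Y^a-Y^b\mid U)\ge\Delta\text{ almost surely.}$$

The *minimax margin* $\Delta_n(U)$ is the infimum of the margins at which some procedure satisfies Criterion 2. Dominance given $X$ implies dominance given $V$, so $\Delta_n(X)\le\Delta_n(V)$.

Lower bounds on the margin also limit estimation. Suppose some parameters turn dominance by $\Delta$ into a gap $\psi_a-\psi_b\ge c\Delta$. Then estimating them uniformly to accuracy $\alpha$ gives a procedure with margin $3\alpha/c$.

## 3 Smooth trimming with a subset of covariates

The following trial is the basis of our negative results.

**Example 1** (Trial with a contraindication). Take functions $g$ and $m$ on $[0,1]^p$ with $0\le g\le1/2$ and $|m|\le1/4$, and a sign $\zeta\in\{-1,1\}$. Let $V$ be uniform, and let $W\in\{0,1,2\}$ satisfy
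$$\mathbb P(W=2\mid V)=g,\qquad \mathbb P(W=1\mid V)=\frac{1-g}2+m.$$
Subjects with $W\le1$ are randomized uniformly over all treatments. Subjects with $W=2$ are randomized uniformly over $2,\dots,d$. Let $Y^a=1/2$ for $a\ge2$. Let $Y^1=W$ if $W\le1$, and $Y^1=(1+\zeta)/2$ if $W=2$.

The violation probability is $g$, and
$$\mathbb E(Y^1-Y^2\mid V)=m+\zeta g/2.\tag{1}$$
The observed distribution does not depend on $\zeta$. The law of $(A,Y)$ given $X$ does not depend on $(g,m,\zeta)$, so the nuisance functions are known.

The smooth trimmed intervention of McClean et al. assigns the target treatment with probability
$$S(V)=\prod_b\mathbb E[s\{\pi_b(X)\}\mid V],\qquad s(x)=1-e^{-kx},\quad k>0.$$
Otherwise it draws a treatment from $\mathbb P(A=\cdot\mid V)$.

**Proposition 1 (Failure of identification).** *In Example 1, the smooth trimmed contrast $\psi_1-\psi_2$ is not identified whenever $\mathbb P\{g(V)>0\}>0$.*

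The weight $S(v)$ vanishes when some treatment is unavailable to *all* subjects with $V=v$. Identification requires it to vanish when a treatment is unavailable to *any* positive fraction of them. These conditions agree when $V=X$, so the results of McClean et al. for that case are unaffected. Their identification result (their Proposition 1) does not hold for general $V$. The next result shows that a different weight cannot repair it.

**Proposition 2 (No estimable intervention).** *Let $\psi_a=\mathbb E\{\sum_c q_a(c\mid X)\mu_c(X)\}$, where the assignment probabilities $q_a$ are determined by the law of $(X,A)$. Suppose these parameters are identified and $V$-comparable on the model of Assumptions 1–3. Then there is $\alpha>0$ such that, for every $n$ and every estimator $\hat\theta$,*
$$\sup_{\mathbb P}\mathbb P\{|\hat\theta-(\psi_1-\psi_2)|\ge\alpha\}\ge1/2.$$
*This holds for every $\beta$, and with known nuisance functions.*

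This class contains trimmed means, multiplicative shifts and exponential tilts. Proposition 2 concerns estimation of a fixed parameter. It leaves open whether the treatments can be ordered, which we consider next.

## 4 The minimax margin

### 4.1 Lower bound

**Theorem 1 (Lower bound with known nuisance functions).** *For every $\rho\in(0,1)$ and every $\delta_\pi,\delta_\mu$, including zero,*
$$\Delta_n(V)\gtrsim r_n=n^{-1/2}+(n\log n)^{-\beta/(\beta+p)}.$$
*The bound holds even if the model is restricted to Example 1 with $\|m\|_{H^\beta}\le L$.*

The exponent has a simple explanation. A cube of side $h$ contains about $nh^p$ subjects, and $g$ can rise to about $h^\beta$ inside it. If $nh^{\beta+p}$ is small, the cube is unlikely to contain an observed violation. By (1), the unseen violations still move the conditional effect by about $h^\beta$, which is first order in $g$.

For general $V$, the estimator of McClean et al. also uses the regressions $\mathbb P(A=b\mid V)$, $\mathbb E[s\{\pi_b(X)\}\mid V]$ and $\mathbb E\{\mu_b(X)\mid V\}$. In Example 1 their identified parts are affine in $(g,m)$, so they can be estimated at rate $n^{-\beta/(2\beta+p)}$. For instance, if $p=3$ and $\beta=2$, this rate is $n^{-2/7}=o(n^{-1/4})$. Nevertheless, no procedure has a margin of smaller order than $(n\log n)^{-2/5}$. The usual $n^{-1/4}$ conditions therefore cannot deliver root-$n$ comparisons given $V$, whatever parameter is chosen.

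### 4.2 A procedure that attains the bound

Flag a subject by $G=\mathbb 1\{\min_a\hat\pi_a(X)<\epsilon/2\}$. Set $\varphi_a=0$ if $G=1$, and otherwise
$$\varphi_a=\hat\mu_a(X)+\frac{\mathbb 1(A=a)}{\hat\pi_a(X)}\{Y-\hat\mu_a(X)\}.$$
We average these pseudo-outcomes within cubes, and give little weight to cubes where flags are likely. The weight is based on the Fejér polynomial
$$F(x)=\frac{1-T_M(1-2x)}{2M^2x}=\sum_{i=0}^{M-1}f_ix^i,$$
where $T_M$ is the Chebyshev polynomial of degree $M$. It satisfies $F(0)=1$ and $0\le xF(x)\le M^{-2}$ on $[0,1]$.

If $\beta>p$, replace $\beta$ by $p$, which does not change the order of $r_n$. Let $\ell=1$ if $\beta=p$, and $\ell=\frac{p-\beta}{2e^2(p+\beta)}\log n$ if $\beta<p$. Set
$$h^{-1}=\lceil(n\ell)^{1/(\beta+p)}\rceil,\qquad K=h^{-p},\qquad N=\lfloor n/(6\kappa K)\rfloor.$$
Let $M$ be the largest integer with $M^2\le N\ell$ and $M^2(h^\beta+\delta_\pi^2)\le c_*$, where $c_*$ is the constant in Lemma 3. Let $N_0=\min(N,M^2)$.

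Partition $[0,1]^p$ into cubes $Q_1,\dots,Q_K$ of side $h$. Split the first $3N$ observations in each cube into three folds of size $N$. If $M=0$, or some cube has too few observations, return arbitrary scores. Otherwise, compute the following in each cube $Q_j$.

1. From the first fold, compute the indicator $B_j$ that none of its first $N_0$ subjects is flagged.
2. From the second fold, compute $\hat F_j=\sum_if_i\binom{\Gamma_j}{i}/\binom Ni$, where $\Gamma_j$ is its number of flags.
3. From the third fold, compute the averages $\bar\varphi_{aj}$ of $\varphi_a$.

The scores are
$$\hat\psi_a=\frac1K\sum_{j=1}^K\hat w_j\bar\varphi_{aj},\qquad \hat w_j=B_j\Big(\hat F_j+\frac{N_0}{M^2}\Big).\tag{2}$$

**Theorem 2 (Upper bound).** *The scores (2) are $V$-comparable at margin $C(r_n+\delta_\pi\delta_\mu+\delta_\pi^2)$ for a constant $C$. In particular, with known nuisance functions, $\Delta_n(V)\asymp r_n$, and this has order $n^{-1/2}$ if and only if $\beta\ge p$.*

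The procedure never estimates $g$ accurately. It uses only that a nonnegative smooth function with a large zero set is of order $h^\beta$ on a constant fraction of the cubes. The estimated weights can be negative, but their means cannot. The term $N_0/M^2$ keeps the mean weight positive at the zeros of $F$, which controls the variance when treatment effects are large.

**Remark 1.** If Assumption 3 uses a Hölder ball instead, Theorem 2 is unchanged. For $\beta<p$, the lower bound becomes $n^{-\beta/(\beta+p)}(\log n)^{\beta/(\beta+p)-2}$. The root-$n$ threshold is thus still $\beta=p$. Han et al. (2020) have the same logarithmic gap for entropy over Hölder balls.

## 5 The squared propensity score error

For fixed $d$, the bias bound of McClean et al. (2024, Theorem 3) contains a product of nuisance errors and a squared propensity score error. Subjects with $\pi_a=0$ but $\hat\pi_a\ge\epsilon/2$ explain why such a square can arise. They can make up a fraction of order $\delta_\pi^2$ of the population, and $\hat\mu_a$ is unconstrained on them. We now ask whether they must affect the ordering.

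For $X$-comparability they need not. Dominance given $X$ holds subject by subject, so we may delete the subjects who look least favorable. Let $k=\lceil640n\delta_\pi^2/\epsilon^2\rceil+1$ and
$$D_i^{ab}=(1-G_i)\{\hat\mu_a(X_i)-\hat\mu_b(X_i)\}.$$
Let $I_{ab}$ index the $k$ smallest values of $D^{ab}_i$, and define
$$\hat T_{ab}=\mathbb P_n(\varphi_a-\varphi_b)-\max_{I\supseteq I_{ab},\ |I|\le dk}\ \frac1n\sum_{i\in I}D_i^{ab}.\tag{3}$$

**Theorem 3 (Doubly robust comparisons given $X$).** *There are constants $c,C>0$ such that the following holds if $\delta_\pi\le c$. The relation $\{(a,b):\hat T_{ab}>0\}$ has no directed cycle, and any scores that strictly respect it are $X$-comparable at margin $C(n^{-1/2}+\delta_\pi\delta_\mu)$. Assumption 3 is not needed, and Assumption 2 can be weakened to $\mathbb P\{\min_a\pi_a(X)\ge\epsilon\}\ge\rho$.*

Root-$n$ comparisons are therefore possible with a propensity score estimate that converges more slowly than $n^{-1/4}$, if the outcome regression compensates. The theorem concerns the ordering, and makes no claim about estimating a smooth trimmed mean. Its error bound works like that of a trimmed mean under contamination (Lugosi and Mendelson, 2021). Acyclicity follows from the counting argument used for supermajority rules (Greenberg, 1979).

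Dominance given $V$ holds only on average within strata, so deleting subjects can destroy it. In this case the squared error can be unavoidable.

**Theorem 4 (Lower bounds from nuisance error).**

1. *$\Delta_n(V)\ge\Delta_n(X)\gtrsim\delta_\pi\delta_\mu+\min(n^{-1/2},\delta_\mu)$.*
2. *If $\rho<1/2$, then $\Delta_n(V)\gtrsim\delta_\pi^2$, even when $\delta_\mu=0$.*

The first part adapts the constructions of Robins et al. (2009) and Jin and Syrgkanis (2025). Combining Theorems 1–4 gives both minimax margins.

**Corollary 1 (Minimax margins).** *Under Assumptions 1–4,*
$$\Delta_n(X)\asymp n^{-1/2}+\delta_\pi\delta_\mu\qquad\text{if }\delta_\pi\le c\text{ and }\delta_\mu\ge n^{-1/2},$$
$$\Delta_n(V)\asymp n^{-1/2}+(n\log n)^{-\beta/(\beta+p)}+\delta_\pi\delta_\mu+\delta_\pi^2\qquad\text{if }\rho<1/2\text{ or }\delta_\pi\le\delta_\mu.$$

## 6 Discussion

The choice of $V$ was known to trade the strength of a comparison against the positivity it needs. Our results show that it also changes the rate. Given all covariates, treatments can be ordered under weaker conditions than the one-step estimator's bias bound requires. Given a proper subset, there is an additional term that remains even when the propensity score and outcome regression are known.

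Several questions remain. We have not determined the exact dependence on $\delta_\pi$ when $\rho\ge1/2$ and $\delta_\pi\gg\delta_\mu$, or the exact logarithm over Hölder balls. Our procedures use the constants of the model and a bound on $\delta_\pi$, so adaptive versions would be valuable. We have also held $d$ fixed, whereas provider profiling may call for a number of treatments that grows with $n$.

# Appendix

- Appendix A proves the results in Section 3.
- Appendix B proves the lower bounds, Theorems 1 and 4.
- Appendix C proves the upper bounds, Theorems 2 and 3.

## A Smooth trimming proofs

### Proof of Proposition 1

By construction, $\psi_1-\psi_2=\mathbb E\{S(V)\,\mathbb E(Y^1-Y^2\mid V)\}$. At least half of each stratum has $W\le1$, so $S\ge\{s(1/d)/2\}^d>0$. By (1), changing $\zeta$ from $-1$ to $1$ increases the contrast by $\mathbb E(Sg)>0$. It leaves the observed distribution unchanged. ∎

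### Proof of Proposition 2

Let $Q\subset[0,1]^p$ be a cube of volume at most $1-\rho$. Let $\chi$ be a smooth function into $[0,1]$ that is positive exactly on the interior of $Q$. Give $(X,A)$ the law in Example 1 with $m=0$ and $g=t\chi$. Assumptions 2 and 3 hold for small $t\ge0$. Under this law, define
$$w_t(v)=\mathbb E[\mathbb 1(W\le1)\{q_1(1\mid X)-q_2(1\mid X)\}\mid V=v].$$

Take $\mu_c=1/2$ for $c\ge2$, and $\mu_1=1/2+\eta(V)$ on $\{W\le1\}$. If $\mu_1=1/2$ on $\{W=2\}$, then
$$\psi_1-\psi_2=\mathbb E\{w_t(V)\eta(V)\}.\tag{4}$$
By identification, (4) holds whatever $\mu_1$ is on $\{W=2\}$.

For $t>0$ and any function $\xi$ with $|\xi|\le1/2$, take $\eta=\xi g$, and $\mu_1=1/2-\xi(1-g)$ on $\{W=2\}$. Then $\mathbb E(Y^1-Y^2\mid V)=0$. Comparability gives $\mathbb E(w_t\xi g)=0$ for all such $\xi$, so $w_t=0$ almost everywhere on $Q$.

For $t=0$, taking $\eta=1/2$ gives $\int w_0>0$ by comparability. Since $w_0$ does not depend on $Q$, we can choose $Q$ so that $\alpha=\frac14\int_Qw_0>0$.

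Finally take $\eta=\mathbb 1_Q/2$, and $\mu_1=1/2$ on $\{W=2\}$, with Bernoulli outcomes. The contrast is $2\alpha$ at $t=0$ and zero for $t>0$. The functions $\pi$ and $\mu$ are the same in both cases, and the two samples are within total variation distance $nt$. So any estimator errs by at least $\alpha$ with probability at least $(1-nt)/2$ in one of the cases. Let $t\downarrow0$. ∎

## B Lower bound proofs

**Lemma 1.** *Fix $(\hat\pi,\hat\mu)$. Suppose two priors, indexed by $\pm$, each give probability at least $0.9$ to distributions that satisfy Assumptions 1–4 and $\pm\mathbb E(Y^1-Y^2\mid U)\ge\Delta$. If the two mixture laws of the sample are within total variation distance $1/4$, then $\Delta_n(U)\ge\Delta$.*

*Proof.* Under Criterion 2 at margin $\Delta$, the event $\{\hat\psi_1>\hat\psi_2\}$ would have probability at least $0.675$ under one mixture and at most $0.325$ under the other. ∎

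**Lemma 2.** *(a) There is an absolute constant $C_0$ such that, for every $k\ge1$, some signed measure $\lambda$ on $[1,5k^2]$ satisfies $\int t^2\,d|\lambda|\le C_0$ and $\int P\,d\lambda=P(0)$ for all polynomials $P$ of degree at most $k$.*

*(b) For every $J\ge1$ and $\eta>0$, there are $R\ge1$ and a signed measure $\lambda'$ on $[0,R]$ with $\|\lambda'\|_1\le\eta$ and $\int P\,d\lambda'=P(1)-P(-1)$ for all $P$ of degree at most $J$.*

*Proof.* (a) Use Lagrange interpolation at the nodes $\{1,4,\dots,k^2\}\cup\{2,3,5\}$. The node $x$ receives weight $\prod_{y\ne x}y/(y-x)$. For $x=j^2$, the factors from the other squares have absolute product
$$\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2,$$
and the three remaining factors contribute $O(j^{-6})$. For $x\in\{2,3,5\}$, the weight is bounded in $k$ because $\prod_{i\ge1}(1-x/i^2)$ converges to a nonzero limit. Hence $\int t^2d|\lambda|\lesssim1+\sum_jj^{-2}$.

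(b) Let $\mathcal L_0,\dots,\mathcal L_J$ be the Lagrange basis for the nodes $i/J$. Give the point $Ri/J$ the weight $\mathcal L_i(1/R)-\mathcal L_i(-1/R)$. These weights tend to zero as $R\to\infty$. ∎

### Proof of Theorem 1

We use Example 1, where only the observations of $(V,W)$ carry information. Taking $g=0$ and $m=\pm c/\sqrt n$ for a small $c$, Pinsker's inequality and Lemma 1 give the term $n^{-1/2}$. For the other term we may assume $\beta<p$.

**Step 1: two priors for a cube.** Write $[z]$ for the unit mass at $z$. Set $k=\lceil3\log n\rceil$ and $J=\lceil2p/\beta\rceil$. Choose $\eta\le1$ with $(1+C_0\eta)^{-1}\ge\rho^{1/3}$, and take $\lambda,\lambda',R$ from Lemma 2.

The measure $\sigma=\lambda\otimes\lambda'$ on pairs $(t,u)$ has total mass zero. Its positive and negative parts $\sigma^+$ and $\sigma^-$ therefore have a common mass $\omega\le C_0\eta$. Define the probability measures
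$$\nu_+=\frac{[(0,1)]+\sigma^-}{1+\omega},\qquad\nu_-=\frac{[(0,-1)]+\sigma^+}{1+\omega}.$$
They satisfy $\nu_\pm(t=0)\ge\rho^{1/3}$ and $\int t^2d\nu_\pm\le C_0$. On the support of $\nu_\pm$ we have
$$(R+1)t\pm u\ge1.\tag{5}$$
Their difference is given by
$$(1+\omega)(\nu_+-\nu_-)=([0]-\lambda)\otimes\lambda'+[0]\otimes([1]-[-1]-\lambda').\tag{6}$$

**Step 2: the distributions.** Let $h^{-1}=\lceil(n\log n)^{1/(\beta+p)}\rceil$, $K=h^{-p}$ and $\theta=c_1h^\beta$, with $c_1$ a small constant. Let $\chi$ be a smooth function into $[0,1]$, compactly supported in $(0,1)^p$, that equals one on a set of volume at least $\rho^{1/3}$. Let $\chi_j$ be its rescaled copy on the $j$th cube $Q_j$ of side $h$.

Draw $(t_j,u_j)$ independently from $\nu_\pm$, set $\zeta=\pm1$, and define on $Q_j$
$$g=2(R+1)\theta\{1+(t_j-1)\chi_j\},\qquad m=\theta u_j\chi_j.$$
Since $k^2\theta\to0$, these functions meet the constraints of Example 1 for large $n$. By (1) and (5),
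$$\pm\mathbb E(Y^1-Y^2\mid V)=\theta\big[(R+1)(1-\chi_j)+\{(R+1)t_j\pm u_j\}\chi_j\big]\ge\theta.$$

The zero set of $g$ has volume at least $\rho^{1/3}\#\{j:t_j=0\}/K$. By Chebyshev's inequality, this is at least $\rho$ with probability tending to one. For any coefficients $a_j$,
$$\Big\|\sum_ja_j\chi_j\Big\|_{H^\beta}^2\lesssim h^{-2\beta}K^{-1}\sum_ja_j^2.$$
For integer orders, including zero, this follows from disjointness of the supports. Other orders follow from Hölder's inequality in the Fourier integral. By Markov's inequality, for small $c_1$ both $\|g\|_{H^\beta}$ and $\|m\|_{H^\beta}$ are at most $L$ with probability at least $0.95$. The priors thus meet the first condition of Lemma 1 with $\Delta=\theta$.

**Step 3: the mixtures are close.** The cube labels of the observations have the same law under both priors. Since $n/K$ grows polynomially, with probability tending to one every cube contains at most $\bar N=2n/K$ observations. Condition on such labels, so that the cubes are independent. Note that
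$$\bar N\theta\le2c_1/\log n.\tag{7}$$

Fix a cube with $n'\le\bar N$ observations, and let $P_{t,u}$ be the law of $(V,W)$ in it. We integrate $P_{t,u}^{\otimes n'}$ against the two terms in (6).

For the first term, write $P_{t,u}=P_{0,u}+tD$, where $\|D\|_1\le4(R+1)\theta$. The coefficient of $t^i$ in $P_{t,u}^{\otimes n'}$ has norm at most $(\bar N\|D\|_1)^i/i!$. The measure $[0]-\lambda$ annihilates the powers $i\le k$. So the first term has norm at most
$$C_0\sum_{i>k}\frac{(5k^2\bar N\|D\|_1)^i}{i!}\le C_0\sum_{i>k}(5ek\bar N\|D\|_1)^i\le C_02^{-k}.$$
The last step uses (7), with $c_1$ small enough that $5ek\bar N\|D\|_1\le1/2$.

For the second term, write $dP_{0,u}/dP_{0,0}=1+uz$, where $z$ has mean zero under $P_{0,0}$ and $|z|\le4\theta$. The coefficients of the powers $u^i$ in $\prod_{l\le n'}(1+uz_l)$ are orthogonal, with second moments at most $(16\bar N\theta^2)^i$. The measure $[1]-[-1]-\lambda'$ has norm at most three and annihilates the powers $i\le J$. By the Cauchy–Schwarz inequality and (7), the second term has norm at most
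$$3\Big\{\sum_{i>J}(16R^2\bar N\theta^2)^i\Big\}^{1/2}\lesssim\theta^{(J+1)/2}.$$

Summing over cubes, the distance between the mixtures is at most a constant times $K2^{-k}+K\theta^{(J+1)/2}$, plus $o(1)$. This tends to zero because $K\le n$, $2^{-k}\le n^{-2}$ and $\beta(J+1)/2>p$. Lemma 1 gives $\Delta_n(V)\ge\theta\asymp(n\log n)^{-\beta/(\beta+p)}$. ∎

For the lower bound in Remark 1, take instead $h^{-1}=\lceil(n/\log n)^{1/(\beta+p)}\rceil$ and $\theta=c_1h^\beta/k^2$. All bumps then have height $O(c_1h^\beta)$, so $g$ and $m$ lie in the Hölder ball. Inequality (7) still holds, and the rest of the proof is unchanged.

### Proof of Theorem 4

Let $V$ and $W$ be independent and uniform on $[0,1]^p$ and $[0,1]$. Let outcomes be Bernoulli, and let $\hat\pi_a=1/d$. Unless stated otherwise, $\pi_a=1/d$ and $\mu_a=\hat\mu_a=1/2$.

Let $\xi(W)$ take independent uniform signs on $n^3$ equal subintervals of $[0,1]$. With probability at least $1-1/n$, no two observations fall in the same subinterval. Therefore, if the density of one observation, averaged over its sign, is the same under two priors, then the mixtures are within distance $1/n$.

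**Part 1.** Taking $\mu_1=1/2\pm c\min(n^{-1/2},\delta_\mu)$ for a small $c$ gives the second term. For the product, let $\alpha=\delta_\pi/2$ and $\tau=\delta_\mu/4$, and set
$$\pi_1=\frac{1+\alpha\xi}d,\quad\pi_2=\frac{1-\alpha\xi}d,\quad\mu_1=\frac12\pm\tau(\alpha-\xi),\quad\mu_2=\frac12\pm\tau(-\alpha-\xi).$$
Then $g=0$, Assumptions 1–4 hold, and $\mu_1-\mu_2=\pm2\alpha\tau$ everywhere. Averaging over the sign, $\pi_a$ has mean $1/d$ and $\pi_a(\mu_a-1/2)$ has mean zero, under both priors. Lemma 1 applies with $\Delta=2\alpha\tau$.

**Part 2.** Let $\theta=c\delta_\pi^2$ for a small $c$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to zero on $[0,\rho]$ and equal to one on $[1/2,1]$. Set
$$g_+(v)=8\theta\chi(v_1),\qquad g_-(v)=8\theta\chi(1-v_1).$$
Let $\hat\mu_1=1/2+\theta$ if $v_1\le1/2$, and $\hat\mu_1=1/2-\theta$ otherwise.

On $\{W<g_\pm(V)\}$, set $\pi_1=(1+\xi)/d$ and $\pi_2=(1-\xi)/d$. Set $\mu_a=\hat\mu_a$ wherever $\pi_a>0$. On $\{W<g_\pm(V)\}$ exactly one of the first two treatments has propensity zero, and we choose its mean so that $\mu_1-\mu_2=\pm1/4$.

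The violation probability is $g_\pm$, the outcome regression error is zero, and $\sum_a\|\hat\pi_a-\pi_a\|^2\le4\theta$. So Assumptions 1–4 hold for small $c$. Moreover,
$$\pm\mathbb E(Y^1-Y^2\mid V)=\pm(1-g_\pm)(\hat\mu_1-\hat\mu_2)+g_\pm/4\ge\theta.$$
Indeed, on one half of the cube the right side of the equality is a convex combination of $\theta$ and $1/4$. On the other half it is at least $-\theta+2\theta$.

Under both priors, the averaged density is the one determined by $(\hat\pi,\hat\mu)$. Lemma 1 applies with $\Delta=\theta$. ∎

## C Upper bound proofs

Define
$$\mathcal B=\{x:\max_a|\hat\pi_a(x)-\pi_a(x)|>\epsilon/4\},\qquad\mathcal G=\{x:G=0\}\setminus\mathcal B.$$
Every $x\notin\mathcal B$ with $\min_a\pi_a(x)\ge\epsilon$ lies in $\mathcal G$. On $\mathcal G$, all propensity scores are at least $\epsilon/4$. Assumption 4 therefore gives
$$\mathbb P(\mathcal B)\le16\delta_\pi^2/\epsilon^2,\qquad\mathbb E\{\mathbb 1_{\mathcal G}(\hat\mu_a-\mu_a)^2\}\le4\delta_\mu^2/\epsilon.\tag{8}$$
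We also have
$$\mathbb E(\varphi_a\mid X)=(1-G)\mu_a+E_a,\qquad E_a=(1-G)\Big(\frac{\pi_a}{\hat\pi_a}-1\Big)(\mu_a-\hat\mu_a).$$
By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E(\mathbb 1_{\mathcal G}|E_a|)\lesssim\delta_\pi\delta_\mu,\qquad\mathbb E|E_a|\lesssim\delta_\pi\delta_\mu+\delta_\pi^2.\tag{9}$$

### C.1 Two lemmas

Let $\gamma_j=\mathbb P(G=1\mid V\in Q_j)$.

**Lemma 3.** *There is a constant $c_*>0$ such that at least $\rho K/(4\kappa)$ cubes satisfy $\gamma_j\le(h^\beta+\delta_\pi^2)/(4c_*)$.*

*Proof.* Let $q=\lceil\beta\rceil$. By the Bramble–Hilbert lemma (Bramble and Hilbert, 1970), any $f\in H^q$ is within $L_2$ distance $Ch^q\|f\|_{H^q}$ of a function that is a polynomial of degree less than $q$ on each cube. Split an extension of $g$ at frequency $1/h$. The high-frequency part has $L_2$ norm $O(h^\beta)$, and the low-frequency part has $H^q$ norm $O(h^{\beta-q})$. Hence there are polynomials $P_j$ of degree less than $q$ with
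$$\sum_j\|g-P_j\|_{L_2(Q_j)}^2\lesssim h^{2\beta}.$$
For a Hölder ball, the same bound follows from Taylor's theorem.

The zero set $\mathcal Z$ of $g$ has volume at least $\rho/\kappa$. So at least $\rho K/(2\kappa)$ cubes satisfy $|\mathcal Z\cap Q_j|\ge\rho|Q_j|/(2\kappa)$. Call their index set $\mathcal J$. For $j\in\mathcal J$ and any polynomial $P$ of degree less than $q$,
$$\|P\|_{L_2(Q_j)}\lesssim\|P\|_{L_2(\mathcal Z\cap Q_j)}.$$
Otherwise, rescaling and compactness would give a nonzero polynomial whose square has arbitrarily small integral over sets of volume at least $\rho/(2\kappa)$ in the unit cube. This is impossible because its zero set is null.

Since $g=0$ on $\mathcal Z$, it follows that $\|g\|_{L_2(Q_j)}\lesssim\|g-P_j\|_{L_2(Q_j)}$ for $j\in\mathcal J$. The density bounds and the Cauchy–Schwarz inequality then give
$$\sum_{j\in\mathcal J}\mathbb E\{g(V)\mid V\in Q_j\}\lesssim Kh^\beta.$$
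Finally, $G\le\mathbb 1(\min_a\pi_a<\epsilon)+\mathbb 1_{\mathcal B}$. By (8), $\sum_{j\in\mathcal J}\gamma_j\lesssim K(h^\beta+\delta_\pi^2)$. Markov's inequality gives the claim for half of $\mathcal J$. ∎

**Lemma 4.** *For $x\in[0,1]$, we have $0\le F(x)\le1$, $xF(x)\le M^{-2}$ and $F(x)\ge1-2M^2x$. If $\Gamma\sim\mathrm{Bin}(N,x)$ with $N\ge M-1$, then $\hat F=\sum_if_i\binom\Gamma i/\binom Ni$ satisfies*
$$\mathbb E\hat F=F(x),\qquad\mathbb E\hat F^2\le\exp(e^2M^2/N).$$

*Proof.* If $1-2x=\cos\alpha$, Fejér's identity gives
$$F(x)=\frac{1-\cos M\alpha}{M^2(1-\cos\alpha)}=\sum_{|j|<M}\frac{M-|j|}{M^2}\cos j\alpha.\tag{10}$$
The weights are nonnegative and sum to one, and $1-\cos j\alpha\le2j^2x$. The first three claims follow. Unbiasedness follows from $\mathbb E\binom\Gamma i=\binom Nix^i$. The second moment bound is immediate for $x\in\{0,1\}$, so assume $\sigma=\sqrt{x(1-x)}>0$.

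For $z\in\mathbb C$, write $1-2z=\cos(\alpha'+\mathrm iu)$ with $\alpha',u$ real. By (10), $|F(z)|\le e^{M|u|}$. Direct expansion gives
$$4|z-x|^2=(\cos\alpha'-\cosh u\cos\alpha)^2+\sinh^2u\,\sin^2\alpha\ge4\sigma^2u^2.$$
Thus $|F(z)|\le\exp(M|z-x|/\sigma)$. Cauchy's estimate on the circle of radius $i\sigma/M$ about $x$ yields
$$\sigma^i|F^{(i)}(x)|/i!\le(eM/i)^i,\qquad i\ge1.$$

Write $\Gamma=G_1+\dots+G_N$ with independent Bernoulli summands. Then
$$\hat F=\sum_{i<M}\frac{F^{(i)}(x)}{i!}\binom Ni^{-1}\sum_{|I|=i}\prod_{l\in I}(G_l-x).$$
To see this, note that both sides are functions of $\Gamma$ with mean $F(x')$ under every success probability $x'$, and the binomial family is complete. The products are orthogonal, and $\binom Ni\ge(N/i)^i$. Therefore
$$\mathbb E\hat F^2=\sum_{i<M}\binom Ni^{-1}\Big\{\frac{\sigma^iF^{(i)}(x)}{i!}\Big\}^2\le1+\sum_{i\ge1}\Big(\frac{e^2M^2}{iN}\Big)^i\le\exp(e^2M^2/N).\qquad∎$$

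### C.2 Proof of Theorem 2

Let $\varepsilon_n=r_n+\delta_\pi\delta_\mu+\delta_\pi^2$. The tuning gives $h^\beta\asymp(N\ell)^{-1}\asymp r_n$ and $KN\asymp n$. If $M=0$, then $\varepsilon_n$ exceeds a constant. The claim then holds because Criterion 2 is vacuous for margins above one.

Otherwise $M^{-2}\lesssim\varepsilon_n$. For large $n$ we also have $M\le N$ and $1/\ell\le N_0/M^2\le1$. Each cube has expected count at least $6N$, so by Chernoff's bound all counts are at least $3N$ with probability $1-o(1)$. Condition on cube labels with this property. All folds are then independent samples from their cubes.

**The weights.** Let $\bar B_j=\mathbb EB_j=(1-\gamma_j)^{N_0}$ and
$$w_j=\mathbb E\hat w_j=\bar B_j\{F(\gamma_j)+N_0/M^2\}.$$
Put $\Lambda=4\exp(e^2\ell)$. Lemma 4 and the bound $\gamma_j\bar B_j\le1/N_0$ give
$$\bar B_j/\ell\le w_j\le2,\qquad\gamma_jw_j\le2/M^2,\qquad\mathbb E\hat w_j^2\le\Lambda\bar B_j.\tag{11}$$
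The cubes in Lemma 3 have $\gamma_j\le1/(4M^2)$. On them $\bar B_j\ge3/4$ and $F(\gamma_j)\ge1/2$. Hence $K^{-1}\sum_jw_j\gtrsim1$.

The choice of $\ell$ ensures that
$$\Lambda\ell/K\lesssim r_n,\qquad\Lambda/n\lesssim r_n^2.\tag{12}$$
If $\beta=p$, this holds because $\Lambda$ and $\ell$ are constants and $K\asymp\sqrt n$. If $\beta<p$, put $\iota=(p-\beta)/(p+\beta)$. Then $\Lambda=4n^{\iota/2}$, while $Kr_n$ and $nr_n^2$ both equal $n^\iota$ up to logarithmic factors.

**The mean.** Suppose $\mathbb E(Y^a-Y^b\mid V)\ge\Delta$ almost surely. Define
$$\tau_j=\mathbb E(\varphi_a-\varphi_b\mid V\in Q_j),\qquad y_j=\gamma_j+\mathbb E(|E_a|+|E_b|\mid V\in Q_j).$$
Since $|\mu_a-\mu_b|\le1$, we have $\tau_j+y_j\ge\Delta$. By (9), (11) and the density bounds, $K^{-1}\sum_jw_jy_j\lesssim\varepsilon_n$. Let
$$H=K^{-1}\sum_jw_j(\tau_j+y_j).$$
Then $H\gtrsim\Delta$. Also $|\tau_j|\le(\tau_j+y_j)+y_j$, so
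$$\mathbb E(\hat\psi_a-\hat\psi_b)\ge H-C\varepsilon_n,\qquad K^{-1}\sum_jw_j|\tau_j|\le H+C\varepsilon_n.$$

**The variance.** The pseudo-outcomes are bounded, so $\tau_j^2\lesssim|\tau_j|$. By independence, (11) and (12),
$$\operatorname{Var}(\hat\psi_a-\hat\psi_b)\lesssim\frac\Lambda{K^2}\sum_j\bar B_j\Big(|\tau_j|+\frac1N\Big)\lesssim\frac{\Lambda\ell}K(H+\varepsilon_n)+\frac\Lambda n\lesssim\varepsilon_n(H+\varepsilon_n).$$

If $\Delta\ge C'\varepsilon_n$ with $C'$ large, Chebyshev's inequality gives
$$\mathbb P(\hat\psi_a\le\hat\psi_b)\lesssim\varepsilon_n/H\lesssim1/C'.$$
A union bound over the pairs $(a,b)$ completes the proof. The statement for known nuisance functions follows by combining this with Theorem 1. ∎

### C.3 Proof of Theorem 3

For small $c$ and large $n$, we have $dk\le\rho n/4$ and $\mathbb P(\mathcal G)\ge3\rho/4$.

**Acyclicity.** Consider a simple directed cycle, and let $I$ be the union of the sets $I_{ab}$ over its edges. It has at most $dk$ elements, so it is admissible in (3) for every edge. Both $\varphi_a-\varphi_b$ and $D_i^{ab}$ sum to zero around the cycle. Hence the statistics $\hat T_{ab}$ sum to at most zero, and cannot all be positive.

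**Correctness.** Suppose $\mu_a-\mu_b\ge\Delta$ almost surely. Write $D=D^{ab}$, and define
$$R=\varphi_a-\varphi_b-D,\qquad\eta(X)=\mathbb 1_{\mathcal G}(X)\{(\mu_a-\mu_b)-(\hat\mu_a-\hat\mu_b)\}(X).$$
On $\mathcal G$, $\mathbb E(R\mid X)-\eta=E_a-E_b$. On $\mathcal B$, $\eta=0$ and $|\mathbb E(R\mid X)|\le(2/\epsilon)\sum_{a'}\pi_{a'}|\mu_{a'}-\hat\mu_{a'}|$. Elsewhere both vanish. By (8), (9) and the Cauchy–Schwarz inequality,
$$|\mathbb E(R-\eta)|\lesssim\delta_\pi\delta_\mu+\mathbb P(\mathcal B)^{1/2}\delta_\mu\lesssim\delta_\pi\delta_\mu,\qquad\mathbb E\eta^2\lesssim\delta_\mu^2.$$

Write $\eta_i=\eta(X_i)$ and $\mathcal E=(\sum_i\eta_i^2)^{1/2}$. By Markov's and Chebyshev's inequalities, with probability at least $3/4$ the following hold, the last two for all pairs:

- at most $k/2$ observations lie in $\mathcal B$, and at least $\rho n/2$ lie in $\mathcal G$;
- $\mathcal E\le C\sqrt n\,\delta_\mu$;
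- $\mathbb P_n(R-\eta)\ge-C(n^{-1/2}+\delta_\pi\delta_\mu)$.

For any $I$ admissible in (3),
$$n\mathbb P_n(\varphi_a-\varphi_b)-\sum_{i\in I}D_i=n\mathbb P_n(R-\eta)+\sum_{i\notin I,\,X_i\in\mathcal G}(\mu_a-\mu_b)(X_i)+\sum_{i\in I}\eta_i+\sum_{i\notin I,\,X_i\in\mathcal B}D_i.$$
The first sum on the right is at least $\rho n\Delta/4$. The second is at least $-\sqrt{dk}\,\mathcal E$.

For the third, let $-z$ be the $k$th smallest $D_i$. If $z\le0$, the sum is nonnegative. If $z>0$, every $i\in I_{ab}$ has $D_i\le-z$ and is therefore unflagged. At least $k/2$ of these observations lie in $\mathcal G$, and for them
$$\eta_i=(\mu_a-\mu_b)(X_i)-D_i\ge z.$$
So $z^2k/2\le\mathcal E^2$. Every $i\notin I$ has $D_i\ge-z$, and the third sum is at least $-zk/2\ge-\sqrt k\,\mathcal E$.

Finally, $\sqrt k\,\mathcal E/n\lesssim\sqrt{k/n}\,\delta_\mu\lesssim n^{-1/2}+\delta_\pi\delta_\mu$. Therefore
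$$\hat T_{ab}\ge\rho\Delta/4-C(n^{-1/2}+\delta_\pi\delta_\mu),$$
which is positive at the stated margin. ∎
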